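# Learning the Top-k Influence Paths under Partial Monitoring with Optimal Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Ma and Tang model the learning of cascaded influence as a game in which a learner repeatedly selects $k$ distinct paths of an acyclic network and observes only their edges. For $k=1$ they prove regret $O(K\sqrt{cT\ln N})$ over $T$ rounds, where $K$ is the maximum path length, $c$ is the size of a path cover and $N$ is the number of paths. We give a polynomial-time algorithm, DR-FTRL, whose regret for every $k$ is $O\big(K\sqrt{kcT}+kK\sqrt{T\ln(2+\min\{c,N/k\})}\big)$, and we prove a matching worst-case lower bound. For $N\ge kc$, this improves the best rate given by existing semi-bandit results by a factor of order $\sqrt{\min\{k,c/\ln c\}}$. We also study individual networks. Against adaptive adversaries with signed gains, and after a polynomial number of rounds, DR-FTRL is within a factor $O(\sqrt{\ln|E|})$ of the minimax regret on every network with edge set $E$ and for every $k$. Finally, once $k\ge c$, partial monitoring costs only a constant factor over full information on every network.**

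## I. Introduction

Influence between two unconnected users of a social network travels along the paths that join them. There are usually too many such paths to monitor. Zhang, Ma and Tang [1] therefore ask a learner to probe $k$ paths per round and to compete with the best $k$ paths in hindsight. After converting influence into additive edge gains, they prove that their algorithm E-EXP3 has regret at most
$$2K\sqrt{(e-1)Tc\ln N}\qquad\text{when }k=1 .$$
Their problem is posed for general $k$ and their experiments use $k=10$, but their theorem does not cover that case.

General semi-bandit theory gives a partial answer. The algorithm of Audibert, Bubeck and Lugosi [3] has regret $O(\sqrt{sdT})$ when each action selects at most $s$ of $d$ items. For $k=1$, this already removes the factor $\sqrt{\ln N}$. For larger $k$, the items can be the paths, or $k$ copies of every edge. Table I lists the resulting rates, with $M=\min\{c,N/k\}$.

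**Table I. Regret bounds, up to constant factors**

| Method | $k$ | Regret |
|---|---|---|
| E-EXP3 [1], following [2] | $1$ | $K\sqrt{cT\ln N}$ |
| [3], applied to paths | any | $K\sqrt{kNT}$ |
| [3], applied to copies of edges | any | $kK\sqrt{cT}$ |
| DR-FTRL (this paper) | any | $K\sqrt{kcT}+kK\sqrt{T\ln(2+M)}$ |

For example, when $k=c$ and $N\ge c^2$, the rate falls from $Kc^{3/2}\sqrt T$ to $Kc\sqrt{T\ln c}$.

**Challenges and the Solution.** An edge shared by many selected paths counts many times in the gain but is observed only once. We use dependent rounding to select distinct paths that reveal many edges, and we regularize rarely used and heavily used edges differently.

A lower bound for an arbitrary network faces another obstacle: the learner can switch between intersecting routes and learn about many of them at once. We hide the best paths in an integer flow that is repeatedly halved at random. Each halving poses a new learning problem, on which switching does not pay.

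**Contribution.**

- We bound the regret of DR-FTRL for every $k$, both in the parameters of [1] and in terms of the individual network (Theorem 1).
- We show that partial monitoring costs a factor $O(\sqrt{1+c/k})$ over full information on every network (Theorem 2).
- We prove that the rate in Table I is optimal jointly in $k,K,c,N,T$, under mild conditions on $K$ and $N$ (Theorem 3).
- We prove a lower bound for every network and every $k$, which matches Theorem 1 up to $O(\sqrt{\ln|E|})$ (Theorem 4).

**Organization.** Section II defines the game. Section III presents the algorithm and the upper bounds, and Section IV proves the lower bounds. Section V discusses earlier work and Section VI concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation

### A. Influence Paths

Let $G=(V,E)$ be a directed acyclic graph in which every vertex and edge lies on a path from $u$ to $v$. Let $\mathcal P$ be the set of these paths, $N=|\mathcal P|$, and $K$ their maximum length. Fix a set $\mathcal C$ of $c\le|E|$ paths that covers every edge, so that $|E|\le Kc$. Throughout, $1\le k<N$ and
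$$M=\min\{c,N/k\},\qquad \omega=\max\{1,c/k\}.$$

**Definition 1. *Decision and Load.*** *A decision is a set $\mathcal D$ of $k$ distinct paths. Its load $n_e(\mathcal D)$ is the number of its paths that contain $e$. The load polytope is*
$$\mathcal X=\operatorname{conv}\{n(\mathcal D)\}=\Big\{\sum_{p}a_p\mathbf 1_p:\ a\in[0,1]^{\mathcal P},\ \sum_pa_p=k\Big\}.$$

We fix a point $x^0\in\mathcal X$ with $x^0_e\ge1/\omega$ for all $e$. If $k\le c$, it gives weight $k/c$ to each path of $\mathcal C$. Otherwise it is the load of a decision containing $\mathcal C$.

**Definition 2. *Diameter and Exploration Cost.*** *An edge is light at $x$ if it belongs to $L(x)=\{e:x_e\le1/6\}$, and heavy otherwise. Define*
$$\Delta=\max_{x,y\in\mathcal X}\|x-y\|_1,\qquad \Psi=\max_{x\in\mathcal X}\sum_{e\in L(x)}\sqrt{x_e}.$$

Exchanging one path of a decision changes its load, so $\Delta\ge1$. Since $\|x\|_1\le kK$ on $\mathcal X$, we also have
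$$\Delta\le2kK,\qquad \Psi\le\sqrt{|E|kK}\le K\sqrt{kc}.\tag{1}$$

### B. Partial Monitoring Setting

In round $t$, an adversary chooses gains $g_t\in[-1,1]^E$ and the learner simultaneously chooses a decision $\mathcal D_t$. The learner observes $g_{e,t}$ exactly when $O_{e,t}=\mathbf 1[n_e(\mathcal D_t)\ge1]$ equals one. An *adaptive* adversary may use the earlier decisions, while an *oblivious* one may not.

**Problem 1.** *Minimize the regret*
$$R_T=\max_{Q\subset\mathcal P,\ |Q|=k}\ \mathbb E\sum_{t=1}^T\langle n(Q)-n(\mathcal D_t),g_t\rangle .$$

This is the cumulative version of the additive objective in [1, Eq. (7)], whose case $k=1$ is the subject of the theorem in [1]. That paper uses gains in $[0,1]$, so our upper bounds apply to it directly. When all paths have equal length, the map $g\mapsto(1+g)/2$ halves the regret, and the two ranges are equivalent.

Let $R^*_T$ be the minimax regret on $G$ against adaptive adversaries. Let $R_T^{\rm full}\le R_T^*$ be the minimax regret against oblivious adversaries when all of $g_t$ is revealed. To prove lower bounds, we draw an adversary and a comparator $Q$ together before play and bound the average regret. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

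## III. The Proposed Algorithm

### A. Exploration-Exploitation Strategy

DR-FTRL follows the regularized leader on the load polytope and converts its point into a decision by dependent rounding.

**Regularization.** For light edges we use a truncated form of the square-root potential of [9]:
$$\phi(s)=2\sqrt s-s\quad(0\le s\le1),\qquad \phi(s)=1\quad(s\ge1).$$
This function is concave, nondecreasing, and differentiable on $(0,\infty)$.

**Lemma 1.** *For all $x,y\in\mathcal X$,*
$$\text{(a)}\ \sum_{e\in L(x)}y_e\le\tfrac65\Delta,\qquad \text{(b)}\ \Psi\le\tfrac65\sqrt\omega\,\Delta,\qquad \text{(c)}\ \sum_e\big(\phi(x_e)-\phi(y_e)\big)\le2\Psi+4\Delta .$$

For heavy edges we use the hyperbolic entropy of [10], scaled to each edge. Let $\rho_e=\max_{x\in\mathcal X}x_e-\min_{x\in\mathcal X}x_e$ and $\rho=\sum_e\rho_e$. Each $\rho_e$ is at most $\Delta$, at most $k$, and at most the number of paths through $e$. Hence
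$$\rho\le\min\{|E|\Delta,\ kKM\}.\tag{2}$$
Edges with $\rho_e=0$ do not affect the regret, and the algorithm omits them from all sums.

Given a parameter $m\ge2$, put $\beta_e=\rho_e/m$ and
$$h_e(s)=(|s|+\beta_e)\ln(1+|s|/\beta_e)-|s|.$$
Then $h_e''(s)=1/(|s|+\beta_e)$ and $0\le h_e(s)\le|s|\ln(1+|s|/\beta_e)$. With $\ell=\ln(1+m)\ge1$, the regularizer is
$$F(x)=-\frac1\eta\sum_e\phi(x_e)+\frac1\zeta\sum_eh_e(x_e-x_e^0),\qquad \eta=\frac1{3\sqrt T},\quad \zeta=\frac16\sqrt{\frac\ell T}.$$

**Dependent Rounding.** We round path weights $a$ by the method of [7], [8]. Fix an order on the paths in the support of $a$. While fractional weights remain, take the first two and let $s$ be their sum. Replace them by $\min\{1,s\}$ and $s-\min\{1,s\}$, in a random order chosen to preserve both means. The paths whose final weight is one form the decision $\operatorname{Round}(a)$.

**Lemma 2.** *Let $x=\sum_pa_p\mathbf 1_p$ as in Definition 1, and let $\mathcal D=\operatorname{Round}(a)$. Then $\mathbb E\,n(\mathcal D)=x$ and*
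$$q_e:=\Pr[n_e(\mathcal D)\ge1]\ge1-\exp(-x_e).$$
*Each $q_e$ can be computed exactly in time linear in the size of the support of $a$.*

---

**Algorithm 1: DR-FTRL**

**Input:** $G,\mathcal C,k,T,m$. Set $\mathcal X'=(1-\frac1T)\mathcal X+\frac1Tx^0$.

For $t=1,\dots,T$:

1. Let $x_t$ denote the maximizer of $\langle x,\sum_{s<t}g'_s\rangle-F(x)$ over $\mathcal X'$.
2. Find path weights $a_t$ whose load $\tilde x_t\in\mathcal X$ satisfies $\|\tilde x_t-x_t\|_1\le1/(4\omega T)$.
3. Play $\mathcal D_t=\operatorname{Round}(a_t)$ and compute the probabilities $q_{e,t}$.
4. Set $g'_{e,t}=1-(1-g_{e,t})O_{e,t}/q_{e,t}$ for every edge.

---

### B. Theoretical Analysis on Regret Bound

**Theorem 1.** *For every network, all $k$ and $T$, and every adaptive adversary, DR-FTRL satisfies*
$$R_T\le12\Psi\sqrt T+(26\Delta+6\rho/m)\sqrt{T\ln(1+m)}.\tag{3}$$
*In particular, the choices $m=1+M$ and $m=1+|E|$ give, respectively,*
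$$R_T\le12K\sqrt{kcT}+58\,kK\sqrt{T\ln(2+M)},\tag{4}$$
$$R_T\le12\Psi\sqrt T+32\,\Delta\sqrt{T\ln(2+|E|)}.\tag{5}$$
*With either choice, the algorithm uses $\operatorname{poly}(k,|E|,T)$ arithmetic operations and needs neither $\Delta$ nor $\Psi$ as input.*

*Proof.* If $T<36\ell$, then $R_T\le\Delta T\le6\Delta\sqrt{T\ell}$. We may therefore assume $T\ge36\ell$, that is, $\zeta\le1/36$.

Every coordinate of $x_t$ is at least $1/(\omega T)$, so $\tilde x_t\ge\frac34x_t$. The function $1-\exp(-3s/4)$ is concave and increasing, and it exceeds $1/9$ at $s=1/6$. Lemma 2 thus gives
$$q_{e,t}\ge\tfrac23\min\{x_{e,t},1/6\}.\tag{6}$$
Conditionally on the past and on $g_t$, the estimates satisfy
$$\mathbb E\,g'_{e,t}=g_{e,t},\qquad -2/q_{e,t}\le g'_{e,t}\le1,\qquad \mathbb E\,(g'_{e,t})^2\le4/q_{e,t}.\tag{7}$$
The last bound holds because the second moment equals $g_{e,t}^2+(1-g_{e,t})^2(1/q_{e,t}-1)$.

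Let $W_t$ be the maximum value in step 1, and let $B_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. For any $z\in\mathcal X'$,
$$W_{T+1}-W_1\ge\sum_t\langle z,g'_t\rangle-F(z)+F(x_1).$$
In the other direction, the first-order optimality of $x_t$ gives
$$W_{t+1}-W_t\le\langle x_t,g'_t\rangle+\Gamma_t,\qquad \Gamma_t=\langle x_{t+1}-x_t,g'_t\rangle-B_F(x_{t+1},x_t).$$
Together these yield
$$\sum_t\langle z-x_t,g'_t\rangle\le F(z)-F(x_1)+\sum_t\Gamma_t.\tag{8}$$

**Lemma 3.** *If $\zeta\le1/36$, then $\mathbb E\,\Gamma_t\le18\eta\Psi+36\zeta(\Delta+\rho/m)$.*

Since $|z_e-x_e^0|\le\rho_e$, we have $h_e(z_e-x^0_e)\le\ell|z_e-x^0_e|$. Lemma 1(c) then shows that
$$F(z)-F(x_1)\le\frac{2\Psi+4\Delta}{\eta}+\frac{\Delta\ell}{\zeta}.$$

Take $z=(1-\frac1T)n(Q)+\frac1Tx^0$ and take expectations in (8). Replacing $z$ by $n(Q)$ costs at most $\Delta$ in total. Replacing $x_t$ by $\tilde x_t$, the conditional mean of $n(\mathcal D_t)$, costs at most $1/4$ in total. Hence
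$$R_T\le2\Delta+(6\Psi+12\Delta)\sqrt T+6\Delta\sqrt{T\ell}+6\Psi\sqrt T+6(\Delta+\rho/m)\sqrt{T\ell}.$$
This proves (3). Bounds (4) and (5) follow from (1) and (2).

It remains to implement step 2. Maximizing a linear function over $\mathcal X$ means finding the $k$ best paths, which dynamic programming does in polynomial time. This also computes each $\rho_e$.

On $\mathcal X'$, the function $F$ is $1/(2k\zeta)$-strongly convex in the Euclidean norm, and its gradient has Lipschitz constant at most $H=(\omega T)^{3/2}/(2\eta)+m/\zeta$. After $s$ linear optimizations, the Frank–Wolfe method has objective error $O(H\Delta^2/s)$ [11]. By strong convexity, polynomially many iterations reach the accuracy required in step 2. The output is an explicit convex combination of $x^0$ and loads of decisions, which supplies weights $a_t$ of polynomial support. □

### C. Comparison with Full Information

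The next result compares the two kinds of feedback on the same network. Its proof uses the Bayesian method of [12], [13] and does not give an efficient algorithm.

**Theorem 2.** *For every network and all $k$ and $T$,*
$$\Delta\sqrt{T/8}\ \le\ R_T^{\rm full}\ \le\ R_T^*\ \le\ 38R_T^{\rm full}+7\Psi\sqrt T\ \le\ 62\sqrt\omega\,R_T^{\rm full}.$$
*In particular, $R^*_T\le62R_T^{\rm full}$ whenever $k\ge c$.*

*Proof.* For independent fair signs $\xi_t$, Khintchine's inequality states that
$$\mathbb E|\xi_1+\dots+\xi_s|\ge\sqrt{s/2}.\tag{9}$$
Choose decisions with $\|n(Q)-n(Q')\|_1=\Delta$ and put $g_t=\xi_t\operatorname{sign}(n(Q)-n(Q'))$. Every learner has expected gain zero, while the better of $Q$ and $Q'$ has expected gain $\frac\Delta2\mathbb E|\sum_t\xi_t|$. This proves the first inequality. The last follows from the first and Lemma 1(b).

For the third inequality, we may assume gains in $\{-1,1\}$, because the learner can replace each observation by a random sign with the same mean. The game is then finite. By the minimax theorem, it suffices to bound the average regret under an arbitrary prior on pairs consisting of an adversary and a comparator $Q$.

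Let $\mathbb E_t$ condition on the learner's history before round $t$. Put $x_t=\mathbb E_t\,n(Q)\in\mathcal X$ and $d_t=x_{t+1}-x_t$. The learner rounds $x_t$ using fresh randomness, so (6) holds. Its regret is $\mathbb E\sum_{t,e}r_{e,t}$, where
$$r_{e,t}=\mathbb E_t[(n_e(Q)-x_{e,t})g_{e,t}].$$

Drop the subscripts $e,t$. Both $O$ and $Og$ are known after the round, and $\mathcal D_t$ is conditionally independent of $(Q,g_t)$. Thus $\mathbb E_t[Od]=0$, and with $d^-=\max\{-d,0\}$,
$$qr=\mathbb E_t[Ogd]\le\mathbb E_t[O|d|]=2\,\mathbb E_t[Od^-].\tag{10}$$

*Heavy edges.* Here (6) and (10) give $r\le9\,\mathbb E_t|d|$. Put $\sigma_t=\operatorname{sign}(d_t)$. The vectors $\bar g_t=(\sigma_t-\mathbb E_t\sigma_t)/2$ are martingale differences in $[-1,1]^E$, and an oblivious adversary can generate them by simulation. Against them, any full-information learner has expected gain zero, while $Q$ has expected gain
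$$\sum_t\mathbb E\langle d_t,\bar g_t\rangle=\tfrac12\sum_t\mathbb E\|d_t\|_1 .$$
Heavy edges therefore contribute at most $18R^{\rm full}_T$.

*Light edges.* For every edge, put $\delta=\phi(x)-\mathbb E_t\phi(x+d)\ge0$. If $x=0$, then $r=0$. If $0<x\le1/6$, then $-\phi''\ge\frac12x^{-3/2}$ on $(0,x]$, so $\delta\ge\frac14x^{-3/2}\,\mathbb E_t(d^-)^2$. By (10), Cauchy–Schwarz and (6),
$$r\le2\sqrt{\mathbb E_t(d^-)^2/q}\le\sqrt{24\sqrt x\,\delta}.$$
The sum $\mathbb E\sum_{t,e}\delta_{e,t}$ telescopes and is at most $2\Psi+4\Delta$ by Lemma 1(c). By Cauchy–Schwarz again, light edges contribute at most
$$\sqrt{24T\Psi(2\Psi+4\Delta)}\le7(\Psi+\Delta)\sqrt T\le7\Psi\sqrt T+20R_T^{\rm full}.\qquad\square$$

## IV. Lower Bounds

### A. Worst-Case Networks

**Theorem 3.** *Let $c\ge2$, $N\ge\max\{c,4k\}$, $K\ge2+4\lceil\log_ck\rceil$ and $T\ge1$. There is a network with at most $N$ paths, all of length $K$, and a cover of size at most $c$, on which every learner has regret*
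$$\Omega\Big(\min\big\{kKT,\ K\sqrt{kcT}+kK\sqrt{T\ln M}\big\}\Big)$$
*against some oblivious adversary with gains in $\{0,1\}$.*

Here $M\ge2$, so this matches the smaller of (4) and the trivial bound $2kKT$.

*Proof.* We adapt the standard constructions for experts and bandits; see [15], [16], [19].

*The second term.* Let $s=\lceil\log_ck\rceil$. Join $s$ bundles of parallel two-edge routes in series. The first $s-1$ bundles have $c$ routes each, and the last has $\lceil k/c^{s-1}\rceil$. This chain, which is a single vertex when $k=1$, has between $k$ and $2k$ paths. Its edges have gain zero.

Before the chain, place $r=\min\{c,\lfloor N/(2k)\rfloor\}\ge\max\{2,M/4\}$ parallel branches of length $K-2s\ge K/2$. The network has the required parameters, and a decision can send all $k$ paths through any one branch.

Let $d=\min\{T,\lfloor\log_2r\rfloor\}$. Label the branches by vectors in $\{-1,1\}^d$, using every vector. Split time into $d$ blocks of length at least $\lfloor T/d\rfloor$. In a round $t$ of block $i$, each edge of a branch labeled $\sigma$ has gain $(1+\sigma_i\xi_t)/2$, where the $\xi_t$ are independent fair signs.

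Every learner earns $1/2$ per branch edge in expectation. One branch matches the signs of all $d$ block sums. By (9), the regret is at least
$$\tfrac18kK\sqrt{dT}=\Omega\big(\min\{kKT,\ kK\sqrt{T\ln M}\}\big).$$
If $c<5k$, this already proves the theorem.

*The first term.* Suppose $c\ge5k$, and take $c$ internally disjoint paths of length $K$. Each path is independently *good* with probability $\theta=k/c\le1/5$, and *bad* otherwise. In each round, the edges of a path share one fresh Bernoulli gain. Its mean is $\frac12+\epsilon$ for a good path and $\frac12$ for a bad one, where $\epsilon=\frac1{16}\min\{1,\sqrt{c/(kT)}\}$.

Let $T_p$ count the selections of $p$, and put $s_p=\mathbb E[T_p\mid p\text{ bad}]$. Then $\sum_ps_p\le kT/(1-\theta)\le\frac54kT$. By the chain rule, the relative entropy of the history given that $p$ is bad, with respect to the history given that $p$ is good, is at most $4\epsilon^2s_p$. Pinsker's inequality gives $\mathbb E[T_p\mid p\text{ good}]\le s_p+T\epsilon\sqrt{2s_p}$. The expected number of selections of good paths is thus at most
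$$\theta\sum_p\big(s_p+T\epsilon\sqrt{2s_p}\big)\le kT\Big(\frac14+\epsilon\sqrt{\frac{5kT}{2c}}\Big)\le\frac38kT .$$

The number $X$ of good paths has mean $k$ and variance at most $k$, so $\mathbb E\min\{k,X\}=k-\frac12\mathbb E|X-k|\ge k/2$. The regret is therefore at least $K\epsilon kT/8=\frac1{128}\min\{kKT,K\sqrt{kcT}\}$. The harder of the two networks proves the theorem. □

### B. Arbitrary Networks

**Theorem 4.** *Let $J=1+\lceil\log_2\omega\rceil$. For every network, every $1\le k<N$ and every $T\ge8J\omega K^2$,*
$$R_T^*=\Omega\Big(\big(\Delta+\Psi/\sqrt J\big)\sqrt T\Big).$$

By (5), the regret of DR-FTRL is then $O(\sqrt{\ln|E|})\cdot R^*_T$. By Theorem 2, the quantity $R_T^{\rm full}+\Psi\sqrt T$ determines $R^*_T$ up to a factor $O(\sqrt{\ln(2+c/k)})$. Unlike Theorem 3, this lower bound uses an adaptive adversary and signed gains.

*Proof.* Divide time into phases $j=0,\dots,J-1$ of length $\tau=\lfloor T/J\rfloor$, with zero gains in any remaining rounds. Put $\kappa_j=2^{j-J-1}$. Then
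$$\kappa_0\le\frac1{4\omega},\qquad \kappa_{J-1}=\frac14,\qquad \kappa_j\tau\ge K^2 .$$

**Step 1: Target edges and a reserve.** Let $x=\sum_pa_p\mathbf 1_p$ attain $\Psi$, and let $Z=\{e:x_e\le\kappa_0/3\}$. Since $x^0_e\ge1/\omega$, at most $\sqrt\omega\,\Psi$ edges are light at $x^0$. By Lemma 1(a), at most $\frac{36}5\Delta$ edges of $Z$ are heavy at $x^0$. Hence
$$\sum_{e\in Z}\sqrt{x_e}\le\frac{|Z|}{\sqrt{12\omega}}\le\frac\Psi3+3\Delta .$$

A random decision with mean load $x$ uses each edge of $L(x)$ with probability at most $1/6$. So there is a decision $\mathcal D^0$, called the *reserve*, whose load $b$ satisfies
$$\sum_{e\in Y}\sqrt{x_e}\ge\frac56\Big(\frac23\Psi-3\Delta\Big),\qquad Y=\{e:\ \kappa_0/3<x_e\le1/6,\ b_e=0\}.\tag{11}$$

**Step 2: Repeated halving.** We construct random integer $u$–$v$ flows $f^0,\dots,f^J$, where $f^j\ge b$ has the even value $\nu_j=(2+2^{J+1-j})k$. Let $f^0$ be $2b$ plus the sum of $2^{J+1}k$ independent paths, each drawn with probabilities $a_p/k$.

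Given $f^j$, replace each edge $e$ by $f_e^j$ parallel *lanes*. Give each lane a fresh independent priority, uniform on $[-1,1]$. Place $\nu_j/2$ particles at $u$ and process the vertices in topological order. The particles at a vertex leave by its outgoing lanes of highest priority, one particle per lane. Flow conservation ensures that there are enough lanes.

Let $f^{j+1}_e$ be $b_e$ plus the number of occupied lanes of $e$. This flow has value $\nu_j/2+k=\nu_{j+1}$, and its support lies in that of $f^j$.

**Lemma 4.** *Conditionally on $f^j$, each lane is occupied with probability $1/2$. Two distinct lanes leaving the same vertex are both occupied with probability at most $1/4$. If a lane leaves a vertex with at least two outgoing lanes, its priority $U$ and its occupation indicator $I$ satisfy $\mathbb E[IU]\ge1/12$.*

Call $e$ *marked* in phase $j$ if $f^j_e=1$ and $b_e=0$. Call a vertex *thin* if it has exactly one incoming and one outgoing lane. Since $b\le f^j$ is a flow, the two support edges at a thin vertex are either both marked or both unmarked.

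The marked edges therefore split into maximal paths with thin interior vertices, which we call *segments*. By maximality, each segment $S$ starts at a vertex with at least two outgoing lanes. All its edges have the same occupation indicator $I_S$. If $U_S$ is the priority of its first lane, then
$$\mathbb E[I_S\mid f^j]=\tfrac12,\qquad \mathbb E[I_SU_S\mid f^j]\ge\tfrac1{12}.\tag{12}$$

**Step 3: The comparator.** Decompose $f^J$ into a list of $4k$ paths, possibly with repetitions, and select $k$ entries uniformly at random. Keep the selected paths that contain an edge with $f^J_e=1$ and $b_e=0$. These paths are distinct and do not belong to the reserve. Complete them to a decision $Q$ using reserve paths.

The decision $Q$ lies in the support of every $f^j$. If $e$ belongs to a segment $S$ of phase $j$, then $f^{j+1}_e=I_S$ and $f^J_e\le1$. Each later halving halves the expected flow on $e$, and the final selection retains a quarter of it. Thus
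$$\mathbb E[n_e(Q)\mid\text{the construction up to }f^{j+1}]=\kappa_jI_S.\tag{13}$$
All flows, all priorities and $Q$ are drawn before play.

**Step 4: The gains.** Fix a phase $j$. In this step and the next, condition on the construction up to $f^j$ and on the earlier play. The priorities of phase $j$ remain independent and uniform. Put
$$A=\kappa_j\tau,\qquad \epsilon=\frac1{6\sqrt A}\le\frac1{6K},\qquad \lambda=\frac\epsilon{24}.$$

For each segment $S$, the adversary maintains a probability density $\pi_S$ on $[-1,1]$, initially uniform. Let $\bar U_{S,t}$ be its mean before round $t$. The adversary draws conditionally independent signs $\xi_{S,t}$ with means $\epsilon(U_S-\bar U_{S,t})$ and sets
$$g_{e,t}=\begin{cases}\frac12\xi_{S,t}-\lambda&\text{if }e\in S,\\ 0&\text{if }f^j_e>0\text{ and }e\text{ is unmarked},\\ -1&\text{if }f_e^j=0.\end{cases}$$

Say that a path or decision *meets* $S$ if it uses an edge of $S$. If $\mathcal D_t$ meets $S$, the adversary multiplies $\pi_S(w)$ by $1+\xi_{S,t}\epsilon(w-\bar U_{S,t})$, which preserves its total mass. Otherwise $\pi_S$ is unchanged.

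By Bayes' rule and induction, given the learner's history, the $U_S$ are independent with densities $\pi_S$. Each $\xi_{S,t}$ is therefore a fair sign given that history and $\mathcal D_t$.

It follows that $\bar U_{S,t}$ is a martingale starting at zero. It moves only when $S$ is met, and then by $\xi_{S,t}\epsilon\operatorname{Var}(\pi_S)$, which has absolute value at most $\epsilon$. Let $y_S$ be the expected number of rounds of the phase in which $S$ is met. Then $\mathbb E\,\bar U_{S,t}^2\le\epsilon^2y_S$, and
$$\mathbb E[I_S\bar U_{S,t}]\le\mathbb E\max\{\bar U_{S,t},0\}=\tfrac12\mathbb E|\bar U_{S,t}|\le\tfrac12\epsilon\sqrt{y_S}.\tag{14}$$

**Step 5: Regret in one phase.** We claim that, given the history, every path $p$ has expected gain at most $-\lambda\sum_{S\text{ met by }p}|S|$.

A segment contained in $p$ contributes exactly $-\lambda|S|$. If $p$ meets $S$ without containing it, then $p$ enters or leaves $S$ at a thin interior vertex. It must do so by an edge outside the support of $f^j$, which has gain $-1$. Each such edge is charged by at most two segments, one at each endpoint, and $2\lambda K\le1$. This proves the claim. The learner's expected gain in the phase is therefore at most $-\lambda\sum_S|S|y_S$.

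The comparator has nonzero gain only on marked edges. Identity (13) still holds if we also condition on the play in phase $j$, because the later construction uses fresh randomness. By (12)–(14), the comparator's expected gain on $e\in S$ in round $t$ is
$$\kappa_j\,\mathbb E\Big[I_S\Big(\frac\epsilon2(U_S-\bar U_{S,t})-\lambda\Big)\Big]\ge\kappa_j\Big(\frac\epsilon{48}-\frac{\epsilon^2}4\sqrt{y_S}\Big).$$
The regret of the phase is thus at least
$$\sum_S|S|\,\frac\epsilon{24}\Big(\frac A2-\sqrt{Ay_S}+y_S\Big)\ \ge\ \sum_S|S|\,\frac{\epsilon A}{96}\ =\ \frac{\sqrt{\kappa_j\tau}}{576}\,\#\{e:e\text{ is marked in phase }j\}.\tag{15}$$

**Step 6: Summing the phases.** For each $e\in Y$, there is a phase $j$ with $\mu=x_e/\kappa_j\in(1/3,2/3]$. The variable $f^0_e$ is binomial with mean $2^{J+1}x_e$. Applying Lemma 4 $j$ times gives $\mathbb Ef^j_e=\mu$ and $\mathbb E[f^j_e(f^j_e-1)]\le\mu^2$. Since $\mathbf 1[n=1]\ge n-n(n-1)$ for integers $n\ge0$,
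$$\Pr[e\text{ is marked in phase }j]\ge\mu-\mu^2\ge2/9 .$$
Moreover $\kappa_j\ge x_e$. Summing the expectations of (15) and using (11), we obtain
$$R^*_T\ge\frac{\sqrt\tau}{576}\cdot\frac29\cdot\frac56\Big(\frac23\Psi-3\Delta\Big).$$
Theorem 2 gives $R^*_T\ge\Delta\sqrt{T/8}$. Since $T/(2J)\le\tau\le T$, these two inequalities prove the theorem. □

## V. Related Work

**Online Paths.** The top-$k$ formulation is due to [1]. Edge-level estimates and exploration through a path cover come from György et al. [2]. For $k=1$, the order of (4) is already achieved by [3], and Zimmert, Luo and Wei [4] give upper bounds that depend on the action set through square roots of marginals. Our shifted estimator also appears in [4]. For $k=1$, our main addition is the lower bound on every graph. Maiti et al. [20] study a single path when only its total loss is observed. Aoki and Nakamura [21] select $k$ paths in a stochastic model, with the different goal of minimizing the longest selected path.

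**Bandits with Multiple Plays.** Selecting $k$ unrelated arms is studied in [17], [18], and [17] uses dependent rounding. Nakamura, Kuroki and Chen [6] allow integer actions, with a separate loss for each copy of an arm. Their adversarial bound scales with the Euclidean norm of the vector of maximum multiplicities, which can be $k\sqrt{|E|}$ here.

The work closest to our upper bound is that of Wen [5]. It proves the rate $\tilde\Theta(S\sqrt T+\sqrt{\alpha ST})$ for unconstrained sets of $S$ arms under a feedback graph with independence number $\alpha$. The idea that negatively correlated sampling produces a rate with two such terms is due to that paper. Its theorem does not give (4). With paths as arms, no path reveals the whole gain of another. With copies of edges as arms, the decision set is constrained, and the general bound in [5] for that case is $\tilde O(S\sqrt{\alpha T})$.

**Proof Techniques.** The probability bound in Lemma 2 is a standard property of dependent rounding [8]. Theorem 2 combines the Bayesian analysis of [12], [13] with the martingale view of full-information regret [14]. To our knowledge, the halving construction of Theorem 4 is new.

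## VI. Conclusions

We extended the regret guarantee of [1] from one path to any number of distinct paths, with a polynomial-time algorithm and the optimal worst-case rate. We also determined the minimax regret of every network against adaptive adversaries with signed gains, up to a factor $O(\sqrt{\ln|E|})$. When $k\ge c$, partial monitoring is as easy as full information up to a constant. We leave open a constant-factor description of every network when $k\ll c$, and an analogue of Theorem 4 for oblivious adversaries in that range.

## VII. Appendix

**Proof of Lemma 1**

(a) By linearity, we may assume that $y$ is the load of a decision. For $e\in L(x)$, the integer $y_e$ satisfies $y_e\le\frac65|y_e-x_e|$. Summing over $L(x)$ gives the claim.

(b) Part (a) with $y=x$ gives $\sum_{e\in L(x)}x_e\le\frac65\Delta$. With $y=x^0$, it gives $|L(x)|\le\frac65\omega\Delta$. Now apply Cauchy–Schwarz.

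(c) An edge that is light at $x$ contributes at most $2\sqrt{x_e}$. A heavy edge contributes at most zero unless $y_e<x_e$. In that case, concavity and $\phi(0)=0$ give
$$\phi(x_e)-\phi(y_e)\le\frac{\phi(x_e)}{x_e}(x_e-y_e)\le6\phi(1/6)\,(x_e-y_e)\le4(x_e-y_e).\qquad\square$$

**Proof of Lemma 2**

Each step preserves the total weight and every mean, and makes at least one more weight integral. The total is the integer $k$, so the procedure ends with a decision of mean load $x$.

The product $\prod_{p\ni e}(1-a_p)$ is concave along any line on which two weights vary with a fixed sum. Its expectation therefore never increases. Initially it is at most $\exp(-x_e)$, and finally it is the indicator of $n_e(\mathcal D)=0$. This proves the bound on $q_e$.

After any prefix of the paths has been processed, at most one of them has a fractional weight. That weight is the fractional part of the prefix sum, so it is deterministic. To compute $q_e$, it suffices to propagate the joint distribution of two bits: whether the fractional path contains $e$, and whether a path containing $e$ has already been selected. Each step takes constant time. □

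**Proof of Lemma 3**

The quantity $\Gamma_t$ is a sum over edges. On each edge, the divergence is a sum of two nonnegative parts, and we may discard either one. Fix an edge and write $x=x_{e,t}$ and $g'=g'_{e,t}$. If $\psi$ is the retained part of the regularizer, the edge contributes at most the supremum of the concave function
$$\gamma(y)=g'(y-x)-B_\psi(y,x).$$

*Light edge.* Retain $\psi=-\phi/\eta$. On $(0,2x]$ we have $\psi''\ge1/w$, where $w=6\eta x^{3/2}$. Since $g'\le1$, $\eta\le1/3$ and $x\le1/6$, the derivative of $\gamma$ at $2x$ is at most $1-x/w\le0$. The supremum may thus be taken over $(0,2x]$, where $\gamma\le w(g')^2/2$. By (6) and (7), the conditional expectation of this bound is at most $(w/2)(6/x)=18\eta\sqrt x$.

*Heavy edge.* Retain $\psi(y)=h_e(y-x_e^0)/\zeta$, and put $r=|x-x^0_e|+\beta_e$. On $[x-r,x+r]$ we have $\psi''\ge1/(2\zeta r)$. By (6) and (7),
$$|\psi'(x\pm r)-\psi'(x)|\ge\frac1{2\zeta}\ge18\ge|g'|.$$
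The supremum of $\gamma$ is therefore attained in this interval and is at most $\zeta r(g')^2$. The conditional expectation of this bound is at most $36\zeta r$.

The values $\sqrt x$ sum to at most $\Psi$ over light edges, and the values $r$ sum to at most $\Delta+\rho/m$ over heavy edges. □

**Proof of Lemma 4**

After each vertex other than $v$ is processed, exactly $\nu_j$ lanes lead from processed to unprocessed vertices. We claim that the occupied ones form a uniformly random half of them.

This holds after $u$ by symmetry. Processing a later vertex replaces its $d$ incoming lanes by its $d$ outgoing lanes. Condition on the occupation of all other lanes of the cut, which determines the number $s$ of particles at the vertex. The occupied incoming lanes form a uniform $s$-subset by induction. The occupied outgoing lanes do too, because their priorities are fresh. This proves the claim.

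Consequently, each lane is occupied with probability $1/2$. For two distinct lanes leaving the same vertex, both are occupied with probability at most $1/4$, and the first but not the second is occupied with probability at least $1/4$. Hence $\mathbb E[s(d-s)]\ge d(d-1)/4$.

The number $s$ is independent of the priorities of the outgoing lanes. The $i$-th largest of $d$ independent uniform variables on $[-1,1]$ has mean $1-2i/(d+1)$, so the $s$ largest have expected sum $s(d-s)/(d+1)$. By symmetry among the lanes, for $d\ge2$,
$$\mathbb E[IU]=\frac{\mathbb E[s(d-s)]}{d(d+1)}\ge\frac{d-1}{4(d+1)}\ge\frac1{12}.\qquad\square$$
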